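# How Wide Must Walk-Aggregating Graph Neural Networks Be to Keep Walks Nearly Orthogonal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Walk-aggregating graph neural networks (GNNs) such as AWARE embed a walk as the element-wise product of real vertex embeddings. Their learning guarantees assume that these products form a restricted isometry, which was claimed to be possible at a width linear in the walk length $n$. We determine how wide the embedding has to be. We ask only that walks with different multisets of attribute values receive vectors with absolute cosine at most $1/2$, a requirement that does not depend on the walk weights. With $K$ attribute values and $n\le K\le e^{n^2}$, the least width is $\exp(\Theta((n\log K)^{2/3}))$. We then add a linear graph-level weighting with condition number at most $\kappa$, where $2\le\kappa\le e^n$. For $n\le K\le n^{O(1)}$, the logarithm of the least width is $\min\{n^{2/3},n/\log\kappa\}$ up to logarithmic factors. Lastly, for $K\ge n$ and any fixed embedding of width polynomial in $n$, we construct directed graphs whose walk statistics have inverse-polynomial margin. On these graphs, the simplified linear version of AWARE has exponentially small margin under every positive static attention.

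## 1 Introduction

Aggregating walks is a simple and effective way to represent a graph. The N-gram graph (Liu et al., 2019) multiplies the vertex embeddings along each walk and sums the products. AWARE (Demirel et al., 2022) adds weights at the vertex, walk, and graph levels. Both models are analyzed through compressed sensing: if the matrix of walk embeddings has the restricted isometry property (RIP), then a linear classifier on the graph embedding competes with one on the walk counts.

Theorem 2 of Demirel et al. asserts that width $O(ns^3\log K/\epsilon^2)$ gives $(s,\epsilon)$-RIP for walks of length $n$. This cannot hold as stated for $n,s,K\ge2$, since reordering a walk does not change its product. The natural repair merges reordered walks and rescales the columns, which is what walk weights do. After this repair, width $O(n\log K)$ would give nearly orthogonal columns if the embedding were complex, or if walks never repeated an attribute value. AWARE's embedding is real, however, and its walks do repeat values.

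In this paper, we find the best width that such a repair can achieve. It is neither polynomial nor exponential in $n$. Our analysis has three parts.

- **Representation Analysis:** Without graph-level weighting, we determine the logarithm of the least width up to an absolute constant, for all $n,K\ge2$ and every coherence $\mu\le1/2$ (Theorem 1). For $\mu=1/2$ and $n\le K\le e^{n^2}$, it is $\Theta((n\log K)^{2/3})$.
- **Learning Analysis:** In the simplified linear model, a narrow embedding chosen before the task loses an exponential factor in margin on a small family of directed graphs. No positive static attention recovers the loss (Theorem 2).
- **General Setting:** We determine, up to logarithmic factors in the exponent, how much a linear graph-level weighting helps when $n\le K\le n^{O(1)}$ (Theorem 3). At this precision it does not help until its condition number reaches $\exp(n^{1/3})$. Polynomial width becomes possible exactly when the condition number is $\exp(\Omega(n))$.

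## 2 Related Work

**Element-wise products.** Arora et al. (2018) and Kasiviswanathan & Rudelson (2019) prove RIP for products of *distinct* columns of a random matrix. Liu et al. (2019) exclude walks with repeated attributes from their analysis. Demirel et al. (2022) drop this restriction, and we study the resulting matrix. For comparison, embeddings with random unit complex entries (Plate, 2003) have coherence $1/2$ at width $O(n\log K)$, by Hoeffding's inequality. General packing arguments give only $\Omega(n\log K)$ as a lower bound for large $K$.

**Conditioning of real exponentials.** Real Vandermonde matrices and positive definite Hankel matrices are exponentially ill-conditioned (Beckermann, 2000). The closest work in machine learning is Ran-Milo et al. (2024). They use finite differences to show that real diagonal state space models need exponential dimension or parameters to realize oscillating sequences, and our Theorem 2 uses the same device. These results concern powers of one variable with a fixed column scaling. Once columns may be rescaled, the one-variable case ($K=2$ here) needs only polynomial width. To our knowledge, neither a superpolynomial lower bound nor a subexponential construction was known for many variables.

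## 3 Preliminaries

Throughout, $n,K\ge2$, logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences. We write $\asymp$ for equality up to such constants.

**Walk aggregation.** Each vertex has an attribute value $u\in[K]$, embedded as the column $W(u)$ of $W\in\mathbb R^{r\times K}$. We call $r$ the *width*. A walk on $k$ vertices has a type $p\in[K]^k$, and $c_{(k)}(G)$ counts the walks of each type in $G$. In the simplified model of Demirel et al. (their Theorem 1), the attention is a static score $S(u,u')$ and

$$f_{(k)}(G)=\sum_{p\in[K]^k}[c_{(k)}(G)]_p\,\lambda(p)\bigodot_{i=1}^k W(p_i),\qquad \lambda(p)=\prod_{i<k}S(p_i,p_{i+1}).\tag{1}$$

Let $c_{[n]}$ and $f_{[n]}$ be the concatenations over $k\le n$. In their general model, RIP is assumed for the same products after multiplication by a square matrix $W_g$. The vertex-level weighting and its activation only replace $W$ by another real matrix, so we absorb them into $W$.

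**Compositions.** Let $\Delta_d=\{z\in\mathbb Z_{\ge0}^K:\sum_u z_u=d\}$ and $N_d=|\Delta_d|=\binom{d+K-1}{d}$. The numbers $N_d$ increase with $d$ and satisfy $N_d\ge d+1$ and $N_{a+b}\le N_aN_b$. For $d\le K$, we have $(K/d)^d\le N_d\le K^d$.

A walk that contains each value $u$ exactly $z_u$ times has *composition* $z$. Its embedding is $W^z:=\bigodot_u W(u)^{z_u}$, with $0^0=1$. Since $W$ is real,

$$\langle W^{z-v},W^{z+v}\rangle=\|W^z\|^2\qquad\text{whenever }z,\,z\pm v\in\Delta_n.\tag{2}$$

Columns of equal norm therefore cannot be nearly orthogonal, so we allow arbitrary norms.

**Definition 1 (Least Width).** The pair $(W,W_g)$ is *$\mu$-incoherent* if the vectors $W_gW^z$, $z\in\Delta_n$, are nonzero and have pairwise absolute cosines at most $\mu$. Let $r^*(\mu,\kappa)$ be the least width of such a pair in which $W_g$ has condition number at most $\kappa$.

We take $0<\mu\le1/2$ and set $L=\log(1/\mu)$. The case $\kappa=1$ is equivalent to $W_g=I$. Always $r^*\ge2$.

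**Relation to RIP.** A matrix $A$ has $(s,\epsilon)$-RIP if $(1-\epsilon)\|x\|\le\|Ax\|\le(1+\epsilon)\|x\|$ for all $s$-sparse $x$. Two vectors whose Gram matrix has eigenvalues $a\le b$ have absolute cosine at most $(b-a)/(b+a)$. Hence $(2,1/4)$-RIP, under *any* column weights, implies $1/2$-incoherence. Conversely, by Gershgorin's theorem, $(\epsilon/s)$-incoherence implies $(s,\epsilon)$-RIP after normalizing the columns. We do not claim that the normalizing weights have the product form in (1).

## 4 Two-Factor Walk Embeddings

Our constructions treat near and far pairs of compositions separately. There are few near differences, so one integer hash separates all of them. Far pairs differ substantially, so a weak random signal per attribute value suffices. A scale $d$ balances the two costs.

> **Algorithm 1**
> 1. Build a far factor $(V,V_g)$ at scale $d$ by Lemma 2 (with $V_g=I$) or Lemma 3.
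> 2. Let $\mathcal V$ be the set of nonzero differences $z-z'$ that this lemma does not cover.
> 3. Build the hash factor $U$ for $\mathcal V$ by Lemma 1.
> 4. Output $W(u)=U(u)\otimes V(u)$ and $W_g=I\otimes V_g$.

Since $W^z=U^z\otimes V^z$, widths, cosines, and condition numbers all multiply in the last step.

**Hashing near pairs.** We combine a random hash with the exponential family on a parabola (see Rauh et al., 2009).

**Lemma 1.** Let $\mathcal V\subset\mathbb Z^K\setminus\{0\}$ be finite. There is a positive matrix $U$ with $n|\mathcal V|+1$ rows such that $\cos(U^z,U^{z'})\le\mu$ whenever $z-z'\in\mathcal V$.

*Proof.* A uniform $a\in\{0,\dots,|\mathcal V|\}^K$ is orthogonal to a given $v\ne0$ with probability at most $1/(|\mathcal V|+1)$. Fix an $a$ orthogonal to no element of $\mathcal V$. For $0\le j\le n|\mathcal V|$, set $U_{ju}=\exp(\beta(2ja_u-j^2/n))$. With $\tau=\langle a,z\rangle$, we get $[U^z]_j=e^{\beta\tau^2}e^{-\beta(j-\tau)^2}$. As $\beta\to\infty$, the direction of $U^z$ tends to the basis vector $e_\tau$. ∎

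**Separating far pairs by Gamma variables.** This factor needs no graph-level weighting.

**Lemma 2.** For real $0<d\le n$, let $\mathcal V_d=\{v\in\mathbb Z^K\setminus\{0\}:\sum_u|v_u|^{2/3}\le5d\}$. There is a positive matrix $V$ with at most $\mu^{-C(n/d)^2}\log(2N_n)$ rows such that $\cos(V^z,V^{z'})\le\mu$ whenever $z\ne z'$ and $z-z'\notin\mathcal V_d$. If $d$ is an integer, then $|\mathcal V_d|\le N_d^{30}$.

*Proof.* Put $q=n/d$, $L'=\log(4/\mu)$, and $\alpha=2L'q^2/d$. Let $V_{ju}=e^{-X_{ju}/q}$, where the $X_{ju}$ are independent Gamma variables with shape $\alpha$ and scale one. Then

$$M(z,z'):=\mathbb E\,[V^z]_j[V^{z'}]_j=\prod_u(1+y_u)^{-\alpha},\qquad y_u=\frac{z_u+z'_u}{q}.$$

Since $\sum_u y_u=2d$, we have $M(z,z')\ge\eta:=e^{-4L'q^2}$. With $v=z-z'$,

$$\frac{M(z,z')}{\sqrt{M(z,z)M(z',z')}}=\prod_u\Big(1-\frac{v_u^2}{q^2(1+y_u)^2}\Big)^{\alpha/2}\le\exp\Big(-\frac{L'}{d}\sum_u\frac{v_u^2}{(1+y_u)^2}\Big).\tag{3}$$

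The AM–GM inequality gives $3|v_u|^{2/3}\le v_u^2/(1+y_u)^2+2(1+y_u)$. As $v_u$ is an integer, it follows that $|v_u|^{2/3}\le v_u^2/(1+y_u)^2+2y_u$. For nonzero $v\notin\mathcal V_d$, the sum in (3) therefore exceeds $d$, and (3) is at most $\mu/4$.

Take $\lceil8(\mu\eta)^{-2}\log(4N_n^2)\rceil$ rows. All entries lie in $(0,1]$. By Hoeffding's inequality and a union bound, with positive probability every empirical average is within $\mu\eta/4$ of $M(z,z')$. The relevant cosines are then at most $(\mu/2)/(1-\mu/4)\le\mu$.

For the count, map $v$ to $k=(\lfloor|v_u|^{2/3}\rfloor)_u$. This vector lies in $P=\bigcup_{i\le5d}\Delta_i$, and $|P|\le(5d+1)N_{5d}\le N_d^{10}$. At most $(k_u+1)^2$ integers $v_u$ give a prescribed $k_u$: the counts are $1,4,6$ for $k_u=0,1,2$, and at most $2(k_u+1)^{3/2}$ afterwards. Moreover $\prod_u(k_u+1)\le|P|$, because $P$ contains every nonnegative integer vector below $k$. Thus $|\mathcal V_d|\le|P|^3$. ∎

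**Separating far pairs by interpolation.** This factor is narrow, but its graph-level weighting is ill-conditioned.

**Lemma 3.** For an integer $1\le d\le n$, there is a pair $(V,V_g)$ of width at most $(n\log 2K)^C$ and condition number at most $e^{Cn/d}$ with the following property. All $V_gV^z$ are nonzero, and $|\cos(V_gV^z,V_gV^{z'})|\le1/2$ whenever $z$ and $z'$ differ in at least $3d$ coordinates.

*Proof.* Let $k=\lceil50n/d\rceil$ and $\tau_l=l/(72k)$ for $0\le l\le2k$. Let $A$ map values at these nodes to the coefficients of degrees $0,\dots,k$ of the interpolating polynomial. Lagrange's formula bounds the entries of $A$ by $\max_l 2^{2k}(72k)^{2k}/(l!(2k-l)!)$, so $\|A\|\le e^{Ck}$.

For integers $t\ge0$, put $R(t)=A(\tau_l^t)_l$. Then $R(t)=e_t$ for $t\le k$, and $R(t)=0$ for $k<t\le2k$. For $t>2k$, Newton's interpolation formula and $0\le\tau_l\le1/36$ give

$$|R(t)_j|\le\sum_i\binom ti36^{i-t}\binom ij36^{j-i}\le3^t36^{j-t}\le2^{-t}.$$

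Hence $\|R(t)\|\le1$ for all $t$.

Form $Q\subseteq[K]$ by marking each element with probability $1/d$ and keeping each marked element with probability $1/2$. Write $z(Q)=\sum_{u\in Q}z_u$. Markov's inequality gives $\Pr[z(Q)>k]\le0.01$. If $z$ and $z'$ differ in at least $3d$ coordinates, one of these is marked except with probability at most $e^{-3}$. Thus $\Pr[z(Q)=z'(Q)]\le1/2+e^{-3}\le0.55$. By Hoeffding's inequality, there are $J\le C\log N_n$ sets $Q_i$ on which all the corresponding frequencies are at most $0.02$ and $0.56$.

Set $V_{(i,l),u}=\tau_l$ if $u\in Q_i$, and $V_{(i,l),u}=1$ otherwise. Let $V_g=I_J\otimes(A^\top A+\delta I)^{1/2}$ with $\delta=0.01/(2k+1)$. Its condition number is at most $e^{Ck}$. Also,

$$0\le\frac1J\langle V_gV^z,V_gV^{z'}\rangle-\frac1J\sum_i\langle R(z(Q_i)),R(z'(Q_i))\rangle\le0.01.$$

So $J^{-1}\langle V_gV^z,V_gV^{z'}\rangle$ is at least $0.98$ when $z=z'$, and at most $0.61$ in absolute value for far pairs. The tensor square of this pair gives cosines at most $(0.61/0.98)^2<1/2$. ∎

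## 5 Theoretical Analysis

We now ask (1) *whether any real embedding can be substantially narrower than these constructions*, and (2) *what a narrow embedding costs in prediction*. Sections 5.1 and 5.2 treat $W_g=I$, and Section 5.3 treats general $W_g$.

### 5.1 The Effect of Width on Representation

**Theorem 1.** For all $n,K\ge2$ and $0<\mu\le1/2$,

$$\log r^*(\mu,1)\asymp\Psi+\log\log(3K),\qquad \Psi:=\max_{d\in[n]}\min\{\log N_d,\ L(n/d)^2\}.$$

In particular, if $n\le K\le e^{n^2}$, then $\log r^*(1/2,1)\asymp(n\log K)^{2/3}$.

*Proof.* **Lower bound.** Let $(W,I)$ be $\mu$-incoherent. Suppose that $v\ne0$ is an integer vector and $z\pm kv\in\Delta_n$. Put $\ell(t)=\log\|W^{z+tv}\|^2$ for integers $|t|\le k$. By (2),

$$\cos(W^{z+(t-i)v},W^{z+(t+i)v})=\exp\big(\ell(t)-\tfrac12\ell(t-i)-\tfrac12\ell(t+i)\big).$$

Taking $i=1$ shows that every second difference of $\ell$ is at least $2L$, so $\ell(t)-Lt^2$ is convex. Taking $t=0$ and $i=k$ now gives

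$$0<\cos(W^{z-kv},W^{z+kv})\le\mu^{k^2}.\tag{4}$$

Let $d\le n/2$ and $k=\lfloor n/(2d)\rfloor\ge n/(4d)$, and fix $y\in\Delta_{n-2kd}$. Inequality (4) applies to any two of the $N_d$ compositions $y+2ka$ with $a\in\Delta_d$. For their normalized Gram matrix $\Gamma$, the rank bound of Welch (1974) gives

$$r\ge\frac{(\operatorname{tr}\Gamma)^2}{\|\Gamma\|_F^2}\ge\frac{N_d}{1+N_d\mu^{2k^2}}\ge\frac12\min\{N_d,\ e^{Ln^2/(8d^2)}\}.$$

For $d>n/2$, use $\lfloor n/2\rfloor$ instead, noting that $\log N_d\le3\log N_{\lfloor n/2\rfloor}$. Therefore $\log(2r)\ge\Psi/8$. The normalized columns are also at mutual distance at least one, so $K\le N_n\le3^r$ by a volume comparison. Since $r\ge2$, the lower bound follows.

**Upper bound.** The choice $d=\lceil\sqrt n\rceil$ shows that $\log n\le C\Psi$. Also $\log\log(2N_n)\le\log n+\log\log(3K)$.

If $\log N_1>Ln^2$, then $\Psi\ge Ln^2$. Lemma 2 with $d=1/6$ suffices, since $\mathcal V_{1/6}$ is empty.

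Otherwise, take the largest $d\in[n]$ with $\log N_d\le L(n/d)^2$, so that $\log N_d\le\Psi$. If $d=n$, apply Lemma 1 to all nonzero differences, of which there are at most $N_n^2$. If $d<n$, then $L(n/d)^2\le4L(n/(d+1))^2\le4\Psi$. Algorithm 1 with Lemma 2 then gives

$$\log r\le C\big(\log N_d+L(n/d)^2+\log n+\log\log3K\big)\le C(\Psi+\log\log3K).$$

**The special case.** The inequality $\min\{a,b\}\le a^{2/3}b^{1/3}$ gives $\Psi\le(n\log K)^{2/3}L^{1/3}$. For the reverse inequality at $\mu=1/2$, we may assume $K\ge3$. Take $d=\lfloor(n^2/\log K)^{1/3}\rfloor$. Then $1\le d\le K^{2/3}$, so $\log N_d\ge\frac13d\log K$, and both terms of the minimum are at least $c(n\log K)^{2/3}$. ∎

**Remark.** For $n\le K\le e^{n^2}$, no real embedding and no walk weights give even $(2,1/4)$-RIP below width $\exp(c(n\log K)^{2/3})$. Conversely, for $s\ge2$ and $0<\epsilon<1$, normalized columns achieve $(s,\epsilon)$-RIP at width $\exp(C(n\log K)^{2/3}\log^{1/3}(s/\epsilon))$.

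### 5.2 The Effect of Width on Learning

The *margin* of vectors $x_t$ with labels $y_t=\pm1$ is $\max_{\|\theta\|\le1}\min_t y_t\langle\theta,x_t\rangle/\max_t\|x_t\|$, taken to be zero if all $x_t$ vanish. Its inverse is the product of norms that enters compressed learning bounds.

**Theorem 2.** Let $1\le d\le n/12$ be an integer, $m=\lfloor n/(12d)\rfloor$, and $r<N_d$. For every $W\in\mathbb R^{r\times K}$, there are $m+2$ labeled directed graphs, each with at most $2n^2$ vertices, such that:

1. their walk statistics $c_{[n]}$ have margin at least $n^{-4}$;
2. for every positive score $S$, their embeddings $f_{[n]}$ in (1) have margin at most $2^{1-m}\sqrt r$.

For example, let $K\ge n$ and $r\le n^a$ for a fixed integer $a$. For large $n$, the choice $d=a+1$ gives margin $e^{-\Omega(n)}$.

We first introduce coordinates that Section 5.3 also uses. Suppose $W$ has no zero entry. Row $j$ *dominates* $z$ if $|[W^z]_j|=\|W^z\|_\infty$. Given $z_0\in\Delta_n$ and a row $j$, define for $x\in\mathbb C^K$

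$$\phi(x)_i=\frac{[W^{z_0}]_i}{[W^{z_0}]_j}\prod_u\Big(\frac{W_{iu}^2}{W_{ju}^2}\Big)^{x_u},\qquad g(x)=\log\|\phi(x)\|.\tag{5}$$

The map $\phi$ is entire. The function $g$ is nonnegative, depends only on $\operatorname{Re}x$, and is smooth and convex on $\mathbb R^K$. If $x$ is integral and $z=z_0+2x\in\Delta_n$, then $W^z=[W^z]_j\,\phi(x)$. If in addition $j$ dominates $z$, then $g(x)\le\frac12\log r$.

**Lemma 4.** Suppose $W$ has no zero entry, $r<N_d$, and $k\ge1$ is an integer with $4kd\le n$. Then there are $z_0$, $j$, and an integer vector $v\ne0$ such that $z_0\pm2kv\in\Delta_n$ and $g(tv)\le\frac12\log r$ whenever $|\operatorname{Re}t|\le k$.

*Proof.* Fix $y\in\Delta_{n-4kd}$. Some row $j$ dominates both $y+4ka$ and $y+4kb$ for distinct $a,b\in\Delta_d$. Take $z_0=y+2k(a+b)$ and $v=a-b$, and use convexity. ∎

*Proof of Theorem 2.* We may assume that $W$ has no zero entry. Indeed, there are finitely many candidate families of graphs, so one family recurs along a sequence of such matrices converging to $W$. For each fixed $S$, the margin bound passes to the limit.

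Apply Lemma 4 with $k=3m$. For $0\le t\le m+1$, let $p_t$ be the sorted word with composition $z_t=z_0+2tv$. Since $m+1<k$, all $z_t$ have the same support. Hence $\lambda(p_t)$ is a constant times $\prod_uS(u,u)^{[z_t]_u}$, and

$$\lambda(p_t)W^{z_t}=a\gamma^t\phi(tv)\qquad\text{for some }a\ne0,\ \gamma>0.$$

For a word $p$, let $P^+(p)$ be the disjoint union of the directed paths spelling $p_1\cdots p_n$ and $p_2\cdots p_{n-1}$. Let $P^-(p)$ be the disjoint union of those spelling $p_1\cdots p_{n-1}$ and $p_2\cdots p_n$. These graphs have the same walk statistics, except for the single walk $p$ in $P^+(p)$. Define

$$G_t=P^+(p_t)\sqcup\bigsqcup_{t'\ne t}P^-(p_{t'}),\qquad y_t=(-1)^t.$$

Then $c_{(n)}(G_t)=e_{p_t}$, and the statistics of shorter walks do not depend on $t$. The classifier $\sum_ty_te_{p_t}$ has norm at most $\sqrt n$ and outputs $y_t$ on $G_t$. Each $G_t$ has at most $n^3$ walks, which proves the first claim.

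Let $E$ be the shift $t\mapsto t+1$. An $m$-th finite difference is an average of $m$-th derivatives. Cauchy's estimate on discs of radius $m$ therefore gives

$$\|(E-1)^m\phi(tv)\|\le m!\,m^{-m}\sqrt r\le\delta:=2^{1-m}\sqrt r\qquad(t=0,1).$$

Write $(x-1)(x-\gamma)^m=\sum_t\pi_tx^t$. The coefficients alternate in sign and sum to zero, and $\sum_t|\pi_t|=2(1+\gamma)^m$. The shorter walks cancel in $\sum_t\pi_tf_{[n]}(G_t)$, so

$$\Big\|\sum_t\pi_tf_{[n]}(G_t)\Big\|=|a|\gamma^m\big\|(\gamma E-1)(E-1)^m\phi(tv)|_{t=0}\big\|\le|a|\gamma^m(1+\gamma)\delta.$$

On the other hand, $\max_t\|f_{[n]}(G_t)\|\ge|a|\max\{1,\gamma\}\ge|a|(1+\gamma)/2$. If the margin is $\eta$, the left side above is thus at least $\eta|a|(1+\gamma)^{m+1}$. Hence $\eta\le\delta$. ∎

### 5.3 Bounds for the General Setting

Identity (2) fails after multiplication by $W_g$, which can pull nearly parallel vectors apart. Nevertheless, the exponent $2/3$ survives very large condition numbers.

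**Theorem 3.** Let $K\ge n$ and $2\le\kappa\le e^n$. Then

$$c\min\Big\{\Big(\frac n{\log n}\Big)^{2/3},\frac{n}{\log n\,\log\kappa}\Big\}\le\log r^*(\tfrac12,\kappa)\le C\min\Big\{(n\log K)^{2/3},\frac{n\log K}{\log\kappa}\Big\}.$$

Moreover, if $\sqrt{n\log K}\le\log\kappa\le cn$, then $\log r^*(\frac12,\kappa)\asymp n\log K/\log\kappa$.

For the lower bounds, we find a cube of compositions on which the rescaled embedding is extremely close to a polynomial of low degree. A linear map preserves low degree, so it must leave two adjacent vertices correlated. Fix $\rho=\lceil e^{40}\rceil$.

**Definition 2 (Flat Cube).** An *$m$-cube* has an integral center $x_0$ and nonzero integral directions $v_1,\dots,v_m$, not necessarily distinct. Its vertices are $x_0+y_\varepsilon$, where $y_\varepsilon=\sum_i\varepsilon_iv_i$ and $\varepsilon\in\{\pm1\}^m$. It is *flat* for a convex function $g$ if

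$$g(x_0+\rho y_\varepsilon)+g(x_0-\rho y_\varepsilon)-2g(x_0)\le m\qquad\text{for all }\varepsilon.$$

**Lemma 5.** Let $\phi$ and $g$ be as in (5), and let $W_g$ have condition number at most $e^m$. Every flat $m$-cube has distinct vertices $x,x'$ with $\cos(W_g\phi(x),W_g\phi(x'))\ge0.7$.

*Proof.* Scale so that $\|W_g\|=1$. For $t\in\mathbb C^m$, put $y_t=\sum_it_iv_i$ and

$$F(t)=W_g\phi(x_0+y_t)\exp\big(-g(x_0)-\nabla g(x_0)^\top y_t\big).$$

The convex function $g(x_0+y)-g(x_0)-\nabla g(x_0)^\top y$ is nonnegative, and by flatness it is at most $m$ at each $\rho y_\varepsilon$. Hence $e^{-m}\le\|F(t)\|\le e^m$ whenever all $|t_i|\le\rho$.

By Cauchy's estimate, the degree-$k$ homogeneous part of $F$ has norm at most $e^m\rho^{-k}$ on $\{\pm1\}^m$. On this set, $F$ is therefore within $2e^{-4m}$ of a polynomial of degree at most $m/8$. In the Fourier–Walsh expansion of $F$, the degrees above $m/8$ carry at most a fraction $4e^{-6m}\le0.01$ of $\mathbb E\|F(\varepsilon)\|^2$.

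Let $\varepsilon$ be uniform, and obtain $\varepsilon'$ by flipping a uniformly chosen coordinate. Then

$$\mathbb E\langle F(\varepsilon),F(\varepsilon')\rangle=\sum_{I\subseteq[m]}\Big(1-\frac{2|I|}m\Big)\|\widehat F(I)\|^2\ge(0.75\cdot0.99-0.01)\,\mathbb E\|F(\varepsilon)\|^2.$$

The constant exceeds $0.7$, and $\mathbb E\|F(\varepsilon)\|\|F(\varepsilon')\|\le\mathbb E\|F(\varepsilon)\|^2$. So some adjacent pair has cosine at least $0.7$. ∎

The main step is to find a flat cube for an arbitrary convex function. We prove the next lemma in Appendix A.

**Lemma 6.** There is an absolute constant $C_1$ with the following property. Let $D\ge2$ and $m\ge\sqrt D$ be integers. Let $P=-P\subset\mathbb Z^K$ be a finite set that spans at most $D$ dimensions, with $|P|\ge(C_1m\log D)^D$. If $g$ is smooth and convex, and $0\le g\le D$ on $B=\operatorname{conv}P$, then $g$ has a flat $m$-cube with all vertices in $B$.

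*Proof of Theorem 3.* **Upper bounds.** The first follows from Theorem 1, and it implies the second when $\log\kappa$ is bounded by a constant. Otherwise, apply Lemma 3 with $d=\lceil Cn/\log\kappa\rceil\le n$. At most $(K(2n+1))^{3d}$ differences have fewer than $3d$ nonzero coordinates. Algorithm 1 gives $\log r\le Cd\log K\le Cn\log K/\log\kappa$.

**Lower bounds.** Perturb a $1/2$-incoherent pair so that $W$ has no zero entry and the pair is $0.6$-incoherent. By Lemma 5, for $m\ge\log\kappa$ there is no flat $m$-cube whose vertices $x$ all satisfy $z_0+2x\in\Delta_n$.

Let $D$ be the integer part of the claimed lower bound. Since $r\ge2$, we may assume $D\ge2$, at the cost of reducing $c$ at the end. Put $m=\lceil\max\{\sqrt D,\log\kappa\}\rceil$. For small $c$, we have $D<K$ and $n\ge60C_1Dm\log D$.

Suppose $r\le e^D$. Let $Q=\lfloor n/(4D)\rfloor$, and consider the compositions

$$\Big(4a_1,\dots,4a_D,\ n-4\sum_ia_i,\ 0,\dots,0\Big),\qquad a\in\{0,\dots,Q\}^D.$$

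Some row $j$ dominates at least $((Q+1)/e)^D$ of them. The ordered pairs $(z,z')$ of these dominated compositions have at most $(2Q+1)^D$ midpoints. Some midpoint $z_0$ is thus shared by at least $((Q+1)/(2e^2))^D\ge(n/(60D))^D$ pairs.

Let $P$ consist of the vectors $(z-z')/4$ for these pairs. It is symmetric and integral, and it spans at most $D$ dimensions. By (5) and convexity, $0\le g\le D/2$ on $B=\operatorname{conv}P$. Every integral $x\in B$ has $z_0+2x\in\Delta_n$. Lemma 6 now gives a forbidden flat cube, so $\log r>D$.

Finally, suppose $\sqrt{n\log K}\le\log\kappa\le cn$. If $r\ge\kappa$, then $\log r\ge n\log K/\log\kappa$ already. Otherwise, set $m=\lceil\log\kappa\rceil$ and $d=\lfloor n/(4\rho m)\rfloor$, so that $1\le d\le\sqrt K$. If $r<N_d$, Lemma 4 with $k=\rho m$ gives a forbidden flat cube with $x_0=0$ and all $v_i=v$. Hence $r\ge N_d\ge K^{d/2}$, as required. ∎

## 6 Conclusion

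For $n\le K\le n^{O(1)}$, nearly orthogonal real walk embeddings need width $\exp(n^{2/3+o(1)})$, and this width suffices. Walk weights cannot change this. A linear graph-level weighting lowers the exponent $2/3$ only once its condition number exceeds about $\exp(n^{1/3})$.

These results are asymptotic, and their constants are too large to say anything about the short walks used in experiments. They do not rule out noiseless recovery, nonlinear readouts, iteration-dependent attention, or an embedding trained for one task. Theorem 3 leaves logarithmic gaps for $\log\kappa<\sqrt{n\log K}$, and the sharp dependence on the RIP order $s$ remains open.

## Appendix A: Toolbox for Flat Cubes

### A.1 Tools from Convex Geometry

**Gaussian position.** Let $B$ be a symmetric convex body in a space of dimension at most $D$, where $D\ge2$, and let $\|\cdot\|_B$ be its norm. By the theorem of Figiel, Tomczak-Jaegermann, and Pisier, there is an inner product whose standard Gaussian $G$ satisfies

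$$\mathbb E\|G\|_B=1,\qquad \mathbb E\sup_{x\in B}\langle G,x\rangle\le CD\log D.$$

Sudakov's inequality says that $B$ can be covered by $\exp(Ct^{-2}(\mathbb E\sup_{x\in B}\langle G,x\rangle)^2)$ Euclidean balls of radius $t$. Both results are in Pisier (1989). Hence $e^D$ balls of radius $C\sqrt D\log D$ cover $B$. Writing $|\cdot|$ for the Euclidean norm, Jensen's inequality also gives $\|x\|_B\le2|x|$.

**Contraction.** For independent uniform signs $\varepsilon_i$, bounded functions $a_i$, and a function $b$ bounded above,

$$\mathbb E\sup_\theta\Big[b(\theta)+\sum_i\varepsilon_i|a_i(\theta)|\Big]\le\mathbb E\sup_\theta\Big[b(\theta)+\sum_i\varepsilon_ia_i(\theta)\Big].\tag{6}$$

This standard inequality is proved one sign at a time. For one sign, the left side is $\frac12\sup_{\theta,\theta'}[b(\theta)+b(\theta')+|a(\theta)|-|a(\theta')|]$. Replacing the last difference by $|a(\theta)-a(\theta')|$ gives the right side.

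**Convex order.** We write $Z\preceq Z'$ if every convex function has expectation at $Z$ no larger than at $Z'$.

### A.2 Proof of Lemma 6

If no cube is flat, we build a lattice martingale that stays close to the origin while a Lipschitz convex function grows too much along it.

Work in the span of $P$, with the inner product above, and let $\mathcal L$ be its lattice of integer points. Set

$$T=\lceil D/m\rceil,\qquad R=Tm,\qquad \sigma=\frac1{10^4\rho m},\qquad \beta=8\rho m\sigma=0.0008.$$

Then $T\le\lceil\sqrt D\rceil\le m$ and $R\ge\max\{D,m\}$.

**Step 1: A Lipschitz extension.** Let $\tilde g$ be the supremum of the tangent planes of $g$ at points of $B/2$. It is convex and equals $g$ on $B/2$. For $x,y\in B/2$, we have $\langle\nabla g(y),x\rangle\le g(y+x)-g(y)\le R$. So $\tilde g$ is $2R$-Lipschitz for $\|\cdot\|_B$, and

$$h=\tilde g+8R\|\cdot\|_B$$

is convex and $10R$-Lipschitz.

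Suppose an $m$-cube in $\mathcal L$ is flat for $h$ and has $\|x_0\|_B\le1/8$. Both summands of $h$ have nonnegative second differences. Hence the cube is flat for $\tilde g$, and $\|x_0\pm\rho y_\varepsilon\|_B\le1/4+m/(8R)\le1/2$. This cube proves the lemma. Assume from now on that there is no such cube.

**Step 2: Random lattice directions.** Fix a subspace $H$ of dimension at most $T$, and let $\Pi$ denote orthogonal projection. Let $Y=\sigma(\Pi_{H^\perp}G+T^{-1}\Pi_HG)$. Its density is proportional to $e^{-|x|_H^2/2}$, where

$$|x|_H^2=\sigma^{-2}\big(|\Pi_{H^\perp}x|^2+T^2|\Pi_Hx|^2\big).$$

Let $Y'$ be a conditionally independent copy of $Y$ given the coset $Y+\mathcal L$. Then $v=Y-Y'$ is a symmetric random vector in $\mathcal L$. We claim that $\Pr[v=0]\le1/2$.

By Section A.1 and a volume comparison, $(Cm\log D)^D$ balls of radius $\sigma\sqrt D$ cover $B$. Split each ball into at most $(3T)^T\le C^D$ pieces whose projections onto $H$ have diameter at most $2\sigma\sqrt D/T$. Two points in the same piece differ by a vector with $|x|_H^2\le8D$. If $C_1$ is large enough, some piece contains at least $2e^{4D}$ points of $P$. Therefore $\sum_{x\in\mathcal L}e^{-|x|_H^2/2}\ge2$.

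Let $\mathcal F$ be the Voronoi cell of $\mathcal L$ for $|\cdot|_H$. Since $\mathcal F$ is symmetric, $\Pr[Y\in\mathcal F+x]\ge e^{-|x|_H^2/2}\Pr[Y\in\mathcal F]$. Summing over $x\in\mathcal L$, as in Chung et al. (2013), gives $\Pr[Y\in\mathcal F]\le1/2$. Within each coset, the collision probability is at most the probability of the most likely point, and that point lies in $\mathcal F$. This proves the claim.

**Step 3: A step that increases $h$.** Fix $H$ as above and $x_0\in\mathcal L$ with $\|x_0\|_B\le1/8$. We construct a random vector $X=\xi b+Z\in\mathcal L$, where $\xi$ is a uniform sign and $b$ is deterministic, such that

$$\mathbb Eh(x_0+X)\ge h(x_0)+\frac m8,\qquad |b|\le\beta,\qquad |\Pi_Hb|\le\frac\beta T,\qquad Z\preceq\beta\sqrt{2/m}\;G.\tag{7}$$

Choose a subgradient $w$ of $h$ at $x_0$, and put $\psi(x)=h(x_0+x)-h(x_0)-\langle w,x\rangle\ge0$. Our $X$ will be symmetric, so the first condition says that $\mathbb E\psi(X)\ge m/8$.

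Draw independent copies $v_i=Y_i-Y_i'$ of $v$ for $1\le i\le2m$. With probability at least $1/2$, at least $m$ of them are nonzero. Any $m$ nonzero ones form a cube that is not flat, so one of their signed sums $y$ has $\psi(\rho y)>m/2$. By convexity, the remaining signs can be chosen without decreasing $\psi$.

Write $\psi(x)=\sup_\theta[\langle\theta,x\rangle-\psi^*(\theta)]$, where $\theta$ ranges over the bounded domain of the conjugate $\psi^*\ge0$. Let $a(\theta)=\mathbb E|\langle\theta,v\rangle|$. We have shown that

$$\begin{aligned}\frac m4&\le\mathbb E\sup_\theta\Big[\rho\sum_i|\langle\theta,v_i\rangle|-\psi^*(\theta)\Big]\\&\le\frac12\sup_\theta\big[4\rho m\,a(\theta)-\psi^*(\theta)\big]+\frac12\mathbb E\sup_\theta\Big[2\rho\sum_i\big(|\langle\theta,v_i\rangle|-a(\theta)\big)-\psi^*(\theta)\Big].\end{aligned}$$

We symmetrize the last expectation as in Giné & Zinn (1984): replace $a(\theta)$ by independent copies, insert signs, and split the supremum into two halves. This bounds it by $\mathbb E\sup_\theta[4\rho\sum_i\varepsilon_i|\langle\theta,v_i\rangle|-\psi^*(\theta)]$. By (6) and the symmetry of $v$, that is at most $\mathbb E\psi(X_1)$, where $X_1=4\rho\sum_iv_i$. Jensen's inequality and a comparison of Gaussian covariances give

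$$X_1\preceq8\rho\sum_iY_i\preceq\beta\sqrt{2/m}\;G.$$

If $\mathbb E\psi(X_1)\ge m/4$, take $b=0$ and $X=Z=X_1$.

Otherwise, some $\theta$ has $4\rho m\,a(\theta)-\psi^*(\theta)>m/4$. Let $s_i\in\{\pm1\}$ be the sign of $\langle\theta,v_i\rangle$, with $s_i=1$ at zero. With an independent sign $\xi$, set

$$X_2=2\rho\sum_is_iv_i,\qquad b=\mathbb EX_2,\qquad X=\xi X_2,\qquad Z=\xi(X_2-b).$$

Since $\langle\theta,b\rangle=4\rho m\,a(\theta)$, we get $\mathbb E\psi(X)\ge\frac12\mathbb E\psi(X_2)\ge\frac12\psi(b)\ge m/8$.

For a unit vector $x$, we have $\langle x,b\rangle\le8\rho m\,\mathbb E|\langle x,Y\rangle|$. This is at most $\beta$, and at most $\beta/T$ when $x\in H$. Finally, let $X_2'$ be an independent copy of $X_2$. Symmetrization gives

$$\pm(X_2-b)\preceq X_2-X_2'\preceq4\rho\sum_i\varepsilon_is_iv_i,$$

and the last vector has the law of $X_1$. This proves (7).

**Step 4: The martingale.** Start with $x_0=0$ and $H_0=\{0\}$, and repeat the following for $t=1,\dots,T$. If $\|x_{t-1}\|_B\le1/8$, apply Step 3 at $x_{t-1}$ with $H=H_{t-1}$. Otherwise, put $b_t=Z_t=0$. Then set

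$$x_t=x_{t-1}+\xi_tb_t+Z_t,\qquad H_t=H_{t-1}+\mathbb Rb_t.$$

Let $b_t'=\Pi_{H_{t-1}^\perp}b_t$. We bound the three sums in

$$x_T=\sum_tZ_t+\sum_t\xi_t(b_t-b_t')+\sum_t\xi_tb_t'.$$

For the first, replace $Z_T,Z_{T-1},\dots,Z_1$ in turn by independent Gaussians, applying (7) conditionally on the past. This gives $\mathbb E\|\sum_tZ_t\|_B\le\beta\sqrt{2T/m}\le2\beta$. The second sum has norm at most $2\sum_t|\Pi_{H_{t-1}}b_t|\le2\beta$.

For the third, let $M_t=\sum_{i\le t}\xi_ib_i'$, and take $G$ independent of the process. Given the past before step $t$, both $b_t'$ and $H_t$ are fixed. If $b_t'\ne0$, then $\Pi_{H_{t-1}^\perp}G=\Pi_{H_t^\perp}G+\zeta\,b_t'/|b_t'|$ with an independent standard normal $\zeta$. Moreover $\xi_t|b_t'|\preceq2\beta\zeta$, because $2\beta\,\mathbb E|\zeta|\ge|b_t'|$. Hence $\mathbb E\|M_t+2\beta\Pi_{H_t^\perp}G\|_B$ does not increase with $t$. It starts at $2\beta$, so $\mathbb E\|M_T\|_B\le2\beta$.

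Altogether, $\mathbb E\|x_T\|_B\le6\beta<1/200$. If the process ever stops, then $\|x_T\|_B>1/8$, which has probability less than $1/2$. Each step is therefore taken with probability at least $1/2$, and (7) gives

$$\mathbb Eh(x_T)-h(0)\ge\frac{Tm}{16}=\frac R{16}.$$

But $h$ is $10R$-Lipschitz, so $\mathbb Eh(x_T)-h(0)\le R/20$. This contradiction proves the lemma. ∎
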